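# Regret Minimization and the Price of Not Knowing Who Is Honest

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Hajiaghayi, Ligett, and Roth showed that some welfare guarantees for regret-minimizing players survive when an unknown set of other players is Byzantine. We characterize all the linear guarantees on average play that can be made to survive. Consider any finite repeated game with observed moves and private channels between players. We prove that a guarantee can be delivered to an unknown set of honest players if and only if it could be delivered by a planner who knew that set and dictated its moves. No honest majority, trusted party, or computational assumption is needed. The error after $T$ days is $\tilde O(T^{-1/3})$, with polynomial dependence on the number of players, and the exponent is optimal. We give a second exact characterization for players who have no private channels.

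As a consequence, in every potential game there are regret-minimizing algorithms under which every honest coalition has vanishing *joint* regret with respect to the potential. They reach optimal welfare in basic valid games, and ratios of the order of the price of stability in congestion and cost-sharing games, whatever the Byzantine players do. Without private channels, no regret-minimizing algorithms improve on the price of total anarchy in these classes.

## 1 Introduction

A bound on the price of anarchy describes a system whose agents are all rational and have reached an equilibrium. Blum et al. [8] relaxed both requirements. They asked only that agents have low regret in repeated play, and called the resulting worst-case ratio the *price of total anarchy*. For Hotelling games and valid games, they showed that their bounds persist when other, *Byzantine*, players behave arbitrarily. The honest players do not even need to know one another: each runs her own algorithm, and the guarantee covers whoever does so.

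A bound that holds for all regret minimizers can be no better than the worst Nash equilibrium. To do better, players must coordinate, and coordination appears to require trust. A player who shares a plan may be sharing it with the adversary. How much is lost because the honest players do not know who else is honest?

We show that in the long run nothing is lost. Players who can exchange private messages can do everything that an informed planner could do for them, in every finite game and with any number of Byzantine players. The only price is slower convergence, and we determine its exponent.

### 1.1 Guarantees for an unknown set of honest players

We attach to each coalition a list of *goals*, each a function of the day's play whose time average should be at most zero. Low regret is a list of goals for one player. A welfare bound is a goal for a larger coalition. We want a single protocol that meets the goals of every coalition whose members all follow it.

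A small example shows the difficulty. Three players each play a bit every day. Any two honest ones among them should play the same bit, and a fourth player should be unable to predict it. Two players who trust each other can simply share a coin. If the honest pair is unknown, all three must share it. Now one of the three can follow every instruction while passing the coin to the predictor. Nobody is seen to deviate, and even a trusted mediator who hands out the coin cannot tell who leaked it.

Our protocol passes the day's plan from player to player. Each player discards it with a small probability, and afterwards records how the discarded plan would have performed. A plan discarded by its author cannot have leaked. A plan discarded at the end of the route is the one that was played. So if actual play goes badly, the records of some two consecutive players must differ sharply. We prove that the records of two honest players almost never do. That pair stops communicating, and after fewer than $k^2$ such events the adversary has no further way to exploit the plans.

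### 1.2 Related work: Price of anarchy

Roughgarden [19] explained most of the bounds in [8] through smoothness, which extends a price of anarchy bound to all regret-minimizing play. Some bounds do not extend. On $n$ identical links, the price of anarchy for makespan is $\Theta(\log n/\log\log n)$ [13], while the price of total anarchy is $\Omega(\sqrt n)$ [8].

Particular algorithms can do better when everyone follows them. Kleinberg et al. [16] show this for load balancing, and Marden et al. [17] give payoff-based dynamics that maximize welfare. Shah and Marden [20] show that one deviant can defeat any such payoff-based welfare-maximizing dynamics, and suggest that robustness may require communication. Our results say exactly what communication can achieve when moves are observed.

Monderer and Tennenholtz [18] observed that an outside party can enforce an equilibrium through promises it never has to pay, and Zhang et al. [22] use vanishing payments to steer regret minimizers. Theorem 4.3 adapts their idea.

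### 1.3 Related work: Approachability and fault tolerance

Blackwell's theorem [7] describes what one decision maker, and hence a known team with shared secret randomness, can guarantee. Collina et al. [12] recently characterized what a *known* team can guarantee with independent randomization. They also show that such a team can approach the convex hull of its Nash responses, as calibrated forecasting does in the work of Kakade and Foster [15]. If a teammate defects, their algorithms retain individual regret guarantees. Ours retain the joint guarantees of all the remaining honest players.

Awerbuch and Kleinberg [4] give guarantees to an unknown honest coalition in collaborative learning, where one agent's choice does not affect another's payoff. Carminati et al. [10] study games with hidden teams, and use secure computation to simulate a mediator when the adversaries are a minority.

Our protocol draws on three ideas from cryptography: tracing a leak through a chain of hybrids [9], localizing a fault to one link of a path [5], and recording pairs of players who cannot both be honest [6]. The statistical test in Section 4 is in the spirit of Alon et al. [2], who identify a player who departs from a prescribed random strategy. Such a test does not detect a player who follows her strategy and leaks it.

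### 1.4 Our results

In Section 3 we prove the main theorem: with private channels, a guarantee is achievable exactly when Blackwell's one-shot condition holds for every coalition. We also prove that the error can be $\Omega(T^{-1/3})$, whereas a known team converges at rate $T^{-1/2}$.

In Section 4 we characterize what is achievable with public communication only. Every bound on the honest players' Nash equilibria against a fixed distribution of Byzantine play is achievable, with no smoothness assumption. Against sufficiently strong Byzantine players, nothing better is.

In Section 5 we show that in potential games all honest coalitions can minimize joint regret at once. We obtain the following ratios for regret-minimizing players, where $h$ is the number of honest players.

| Class of games | Price of total anarchy | Best protocol, public communication | Our protocol, private channels |
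|---|---|---|---|
| Basic valid games | $2$ | $2$ | $1$ |
| Congestion, degree $d$ | $P_d=d^{\Theta(d)}$ | $P_d$ | at most $d+1$ |
| Fair cost sharing | $h$ | $h$ | at most $1+\ln h$ |
| Makespan on $n$ links | $\Omega(\sqrt n)$ | $O(\log n/\log\log n)$ | at most $2$ |

In Section 6 we discuss communication and computation.

## 2 Preliminaries

There are $k\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$ and a cost function $\alpha_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. A *coalition* is a nonempty set $K$ of players. We write $\mathcal A_K$ for its joint actions and $\mathcal A_{-K}$ for those of the other players. For $o\in\mathcal A_K$, the profile $a\oplus o$ is $a$ with the actions of $K$ replaced by $o$. We write $\Delta(X)$ for the distributions on $X$. Functions are extended to distributions by expectation, with separate arguments drawn independently.

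The game is played for a known number $T$ of days. Each day the players exchange finite messages in synchronous rounds and then move simultaneously. Everyone observes the resulting profile $a^t$. With *public communication*, every message is heard by all and its sender is known. With *private channels*, a player may in addition send a message that only its recipient can read.

A *protocol* gives each player a program with independent private randomness. The members of a fixed coalition $H$ are *honest* and run their programs, which are not told $H$. All other players are controlled by one computationally unbounded adversary. It knows the protocol and $H$, and sees everything its players see. In each round of messages it may wait for the honest players to speak first.

**Definition 2.1.** *A guarantee $\mathcal G$ assigns to each coalition $S$ a finite, commonly known set $\mathcal G_S$ of goals $g:\mathcal A\to[-1,1]$. We write $\mathcal G(K)=\bigcup_{S\subseteq K}\mathcal G_S$ and $N=\sum_S|\mathcal G_S|$. By convention each $\mathcal G_{\{i\}}$ contains the zero function.*

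**Definition 2.2.** *The violation of a sequence of play is*
$$\max_{g\in\mathcal G(H)}\ \frac1T\sum_{t=1}^T g(a^t).$$
*The error of a protocol is the supremum of its expected violation over all $H$ and all adversaries. A guarantee is achievable if there are protocols whose error tends to zero as $T\to\infty$.*

Including the subsets of $H$ is unavoidable, since Byzantine players may act honestly. A bound on the number of Byzantine players can be expressed by giving small coalitions no nonzero goals.

A guarantee is *regret-minimizing* if $\mathcal G_{\{i\}}$ contains the function $\alpha_i(a)-\alpha_i(a\oplus a_i')$ for every $i$ and every $a_i'\in\mathcal A_i$. Taking $H=\{i\}$ shows that each program is then a no-regret algorithm in the usual sense.

**Definition 2.3.** *A distribution $\mu\in\Delta(\mathcal A_K)$ is safe for $f:\mathcal A\to\mathbb R$ if $f(\mu,b)\le0$ for all $b\in\mathcal A_{-K}$.*

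Our protocols combine goals by exponential weights [14]. Let $\eta=\sqrt{2\ln N/T}$, and define
$$w_g^t=\exp\Big(\eta\sum_{s<t}g(a^s)\Big),\qquad f_K^t=\frac{\sum_{g\in\mathcal G(K)}w_g^t\,g}{\sum_{g\in\mathcal G(K)}w_g^t}.$$
Every player can compute $f_K^t$ before day $t$. We call $f_K^t(a^t)$ the *loss* of $K$ on that day.

**Lemma 2.4.** *For every sequence of play, all coalitions $K^1\supseteq\dots\supseteq K^T$, and every $g\in\mathcal G(K^T)$,*
$$\sum_t g(a^t)\le\sum_t f^t_{K^t}(a^t)+\sqrt{2T\ln N}.$$

*Proof.* Put $K^{T+1}=K^T$, and let $W^t$ be the total weight of $\mathcal G(K^t)$ on day $t$. Removing goals only lowers this total, so Hoeffding's lemma gives $W^{t+1}\le W^t\exp(\eta f^t_{K^t}(a^t)+\eta^2/2)$. Now use $W^1\le N$ and $w_g^{T+1}\le W^{T+1}$, and take logarithms. ∎

## 3 Private channels

### 3.1 The achievable guarantees

**Theorem 3.1.** *For every finite game and every guarantee $\mathcal G$, the following are equivalent.*

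*(a) $\mathcal G$ is achievable with private channels.*

*(b) For every $H$, a planner who knows $H$ and secretly chooses the moves of its members can make the worst-case expected violation tend to zero.*

*(c) For every coalition $K$ and every $\beta\in\Delta(\mathcal A_{-K})$, there is $\mu\in\Delta(\mathcal A_K)$ with $g(\mu,\beta)\le0$ for all $g\in\mathcal G(K)$.*

*When these conditions hold, there is a protocol with error at most*
$$16\,k^{5/3}\left(\frac{\ln(2k^3T)}{T}\right)^{1/3}+\sqrt{\frac{2\ln N}{T}}.$$

Condition (a) implies (b), because the planner can run the honest programs. To see that (b) implies (c), take $H=K$ and let the adversary draw its moves from $\beta$ independently each day. The expected average of each goal is then $g(\mu_T,\beta)$, where $\mu_T$ is the expected empirical distribution of the planner's moves. Any limit point of the $\mu_T$ satisfies (c).

It remains to construct the protocol, assuming (c). By the minimax theorem, every convex combination of the goals in $\mathcal G(K)$ has a safe distribution. Fix a public rule that selects one, $\mu_K^t$, for $f_K^t$.

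### 3.2 The protocol

Set
$$\ell=\ln(2k^3T),\qquad \epsilon=(k^2\ell/T)^{1/3},\qquad \theta(s)=4\epsilon s+3\ell/\epsilon^2 .$$
We assume $\epsilon<1$, since otherwise the claimed bound is trivial.

The players maintain a public *trust graph*, initially complete. Its connected components are the *teams*. A player $i$ who is alone in her team draws her move from $\mu^t_{\{i\}}$.

A larger team $K$ works in *phases*. At the start of a phase it selects, by a public rule, a closed walk $v_1,\dots,v_L$ that traverses a spanning tree of its component. Here $L=2|K|-1$. Let
$$R_j=K\setminus\{v_1,\dots,v_{j-1}\}$$
be the members not visited before position $j$. Thus $R_1=K$ and $R_L=\emptyset$. Each day of the phase has four steps, in which we write $f=f_K^t$ and $\mu=\mu_K^t$.

1. **Relay.** Player $v_1$ privately draws a *plan* $m_1\sim\mu$. For $j=1,\dots,L$, player $v_j$ flips a fresh private coin $c_j$, equal to $1$ with probability $\epsilon$ and to $0$ otherwise. If $j<L$, she then privately sends $v_{j+1}$ a message $m_{j+1}$. It is the blank $\bot$ if $c_j=1$, and $m_j$ otherwise. A missing or malformed message is read as $\bot$.

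2. **Play.** Each member plays her coordinate of the plan she held at her first position on the walk. If she held $\bot$ there, she plays a fixed default action. Let $a$ be the observed profile of all $k$ players.

3. **Record.** For each of her positions $j$, player $v_j$ privately records
$$X_j=\begin{cases}1&\text{if }m_j=\bot,\\[2pt] \dfrac{c_j}{\epsilon}\,f\big(a\oplus m_j|_{R_j}\big)&\text{otherwise.}\end{cases}$$
Here $m_j|_{R_j}$ is the part of the plan that concerns $R_j$. We also define the public values $X_0=0$ and $X_{L+1}=f(a)$.

4. **Trial.** Suppose this is day $s$ of the phase, and let $U_{L+1}$ be the team's total loss in the phase. If $U_{L+1}\le(L+1)\theta(s)$, the phase continues. Otherwise each $v_j$ publicly announces $U_j$, the sum of $X_j$ over the phase, rounded down. A malformed announcement counts as $0$. With $U_0=0$, some $j\in\{0,\dots,L\}$ must satisfy
$$U_{j+1}-U_j>\theta(s).$$
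For the first such $j$, the edge $e_j$ is deleted from the trust graph and the phase ends. Here $e_j=\{v_j,v_{j+1}\}$ for $1\le j<L$, while $e_0=e_1$ and $e_L=e_{L-1}$.

Every trial deletes an edge, whatever the Byzantine players announce.

### 3.3 Honest players stay together

Let $D_j=X_{j+1}-X_j$. The following lemma is the heart of the proof.

**Lemma 3.2.** *Suppose both endpoints of $e_j$ are honest. Then $|D_j|\le2/\epsilon$ and, conditioned on all earlier days,*
$$E[D_j]\le2\epsilon,\qquad E[D_j^2]\le4/\epsilon .$$

*Proof.* An honest player's coin is independent of the message she holds when she flips it. Her record therefore has absolute value at most $1/\epsilon$ and second moment at most $1/\epsilon$. The same bounds hold for $X_0$ and $X_{L+1}$. This proves the claims about $|D_j|$ and $D_j^2$. For the mean there are three cases.

*Case $j=0$.* Let $b$ be the moves of the players outside $K$. Then $D_0=(c_1/\epsilon)f(m_1,b)$. When $c_1=1$, the plan $m_1$ is never sent, so it is independent of $b$. Since $\mu$ is safe,
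$$E[D_0]=E[f(\mu,b)\mid c_1=1]\le0 .$$

*Case $j=L$.* If $m_L=\bot$, then $D_L=f(a)-1\le0$. Otherwise $D_L=(1-c_L/\epsilon)f(a)$, because $R_L$ is empty. The coin $c_L$ affects neither the relay nor any move, so this has mean zero.

*Case $1\le j<L$.* Fix all the day's randomness, including the adversary's, except $c_j$ and $c_{j+1}$. This determines $m_j$. If $m_j=\bot$, then both records equal $1$ and $D_j=0$.

Suppose $m_j\neq\bot$. We compare two executions. In the *early* one, $c_j=1$, and the value of $c_{j+1}$ is irrelevant. In the *late* one, $c_j=0$ and $c_{j+1}=1$.

In both, the plan goes no further than position $j+1$. They differ in just one message, $m_{j+1}$, which passes privately between two honest players. In particular, the adversary sees the same things in both. All moves are therefore the same, with one possible exception: the move of $v_{j+1}$, if $j+1$ is her first position.

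We claim that
$$a^{\rm early}\oplus m_j|_{R_j}=a^{\rm late}\oplus m_j|_{R_{j+1}} .$$
If $j+1$ is the first position of $v_{j+1}$, then she belongs to both $R_j$ and $R_{j+1}$, so her move is overwritten on both sides. The sets $R_j$ and $R_{j+1}$ can differ only in $v_j$, and only if $j$ is her first position. In that case she plays her coordinate of $m_j$, so overwriting it changes nothing. This proves the claim.

Let $\varphi\in[-1,1]$ be the value of $f$ at this common profile. The early execution has probability $\epsilon$ and gives $D_j=1-\varphi/\epsilon$. The late one has probability $(1-\epsilon)\epsilon$ and gives $D_j=\varphi/\epsilon$. If both coins are zero, then $D_j=0$. The mean is
$$\epsilon-\varphi+(1-\epsilon)\varphi=\epsilon(1-\varphi)\le2\epsilon .\qquad∎$$

Fix an honest player $i$, and let $K^t$ be her team on day $t$. These teams form a decreasing sequence. She takes part in at most $\binom k2+1\le k^2$ phases.

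**Lemma 3.3.** *With probability at least $1-1/T$, no edge between two honest players is ever deleted. In that case $H\subseteq K^T$.*

*Proof.* Condition on the start of one of the phases of player $i$, and fix $j$ with $e_j\subseteq H$. Let $\lambda=\epsilon^2/2$, so that $|\lambda D_j|\le1$. By Lemma 3.2 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, on each day
$$E[e^{\lambda D_j}\mid\text{earlier days}]\le1+2\lambda\epsilon+4\lambda^2/\epsilon\le e^{4\lambda\epsilon}.$$
Let $Y_s$ be the sum of $D_j$ over the first $s$ days of the phase. Then $\exp(\lambda Y_s-4\lambda\epsilon s)$, stopped when the phase ends, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-\ell}$,
$$Y_s\le4\epsilon s+2\ell/\epsilon^2\le\theta(s)-1\quad\text{for all }s.$$
The numbers $U_j$ and $U_{j+1}$ are public or honestly announced, so $U_{j+1}-U_j\le Y_s+1\le\theta(s)$. Thus a trial does not select $j$.

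Until the first deletion of an edge inside $H$, all of $H$ lies in the team of player $i$. That deletion must therefore occur in one of her phases. A union bound over at most $k^2$ phases and $L+1\le2k$ indices gives failure probability at most $2k^3e^{-\ell}=1/T$. ∎

*Proof of Theorem 3.1.* By the trial rule, the loss in a phase of length $s$ is at most $2k\theta(s)+1$. Since $k^2\ell/\epsilon^2=\epsilon T$, the total loss in the phases of player $i$ is always at most
$$2k\big(4\epsilon T+3k^2\ell/\epsilon^2\big)+k^2\le15k\epsilon T .$$
On days when she is alone she draws her move from a safe distribution, so her expected loss is at most zero. Hence $F=\sum_tf^t_{K^t}(a^t)$ satisfies $E[F]\le15k\epsilon T$.

If $H\subseteq K^T$, then Lemma 2.4 bounds $T$ times the violation by $F+\sqrt{2T\ln N}$. Otherwise we use the trivial bound $F+2T$. By Lemma 3.3, the expected violation is at most
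$$15k\epsilon+\sqrt{2\ln N/T}+2/T\le16k\epsilon+\sqrt{2\ln N/T},$$
which is the stated bound. ∎

The protocol need not ever learn who is Byzantine. A Byzantine player may stay in the team for as long as the team's loss stays small.

### 3.4 The rate cannot be improved

An informed planner has expected violation at most $\sqrt{2\ln N/T}$, by Lemma 2.4. Our protocol is slower because it must waste some plans in order to trace a leak. Every protocol faces this tradeoff.

**Theorem 3.4.** *There is an achievable guarantee for four players with two actions each for which every protocol has error $\Omega(T^{-1/3})$. This holds even with a trusted mediator who is not told $H$.*

The guarantee is the example of Section 1.1. The proof is in the appendix.

## 4 Public communication

### 4.1 The achievable guarantees

Without private channels, honest players cannot correlate their moves in secret. Knowing $H$ is again of no use to them.

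**Theorem 4.1.** *A guarantee $\mathcal G$ is achievable with public communication if and only if, for every coalition $K$, every convex combination of the goals in $\mathcal G(K)$ has a safe product distribution on $\mathcal A_K$. In that case a protocol that sends no messages has error*
$$O\Big(k\sqrt{\ln(kT)/T}+\sqrt{\ln N/T}\Big).$$

For one known coalition, this is the half-space condition of Collina et al. [12]. We prove the theorem in the appendix.

### 4.2 The price of anarchy is achievable

For $\beta\in\Delta(\mathcal A_{-S})$, an *equilibrium of $S$ against $\beta$* is a mixed Nash equilibrium of the game among the members of $S$ with costs $\alpha_i(\cdot,\beta)$. Give each coalition an arbitrary social cost $\gamma_S:\mathcal A\to[0,1]$. Let $W_S$ be the supremum of $\gamma_S(x,\beta)$ over all $\beta$ and all equilibria $x$ of $S$ against $\beta$.

**Theorem 4.2.** *The guarantee consisting of the regret goals and the goals $\gamma_S-W_S$ is achievable without messages. If every coalition has a pure equilibrium against every $\beta$, then with private channels the same holds with $W_S$ defined over pure equilibria only.*

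*Proof.* If $x$ is an equilibrium of $K$ against $\beta$ and $S\subseteq K$, then $x_S$ is an equilibrium of $S$ against $x_{K\setminus S}\otimes\beta$. So $g(x,\beta)\le0$ for every $g\in\mathcal G(K)$. Applied to pure equilibria, this is condition (c) of Theorem 3.1, which proves the second claim.

For the first, let $f$ be a convex combination of $\mathcal G(K)$. As in [12], consider the game among the members of $K$ and one extra player, who chooses $b\in\mathcal A_{-K}$ to maximize $f$. It has a Nash equilibrium $(x,\beta)$, and $f(x,b)\le f(x,\beta)\le0$ for all $b$. Theorem 4.1 now applies. ∎

### 4.3 When the price of anarchy is optimal

Let $x^*$ be an equilibrium of $H$ against $\beta$. For a product distribution $x$ on $\mathcal A_H$, define
$$D(x)=\sum_{i\in H}\|x_i-x_i^*\|_1,\qquad r(x,b)=\sum_{i\in H}\big[\alpha_i(x,b)-\alpha_i(x\oplus x_i^*,b)\big].$$
Call $x^*$ *enforceable* if there is $\kappa>0$ such that, for every such $x$, some $b\in\mathcal A_{-H}$ gives $r(x,b)\ge\kappa D(x)$.

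A pure equilibrium is enforceable if some Byzantine move makes each of its actions strictly dominant. Every equilibrium is enforceable if, for any sets $B_i\subseteq\mathcal A_i$, some Byzantine move makes each action in $B_i$ strictly dominated by each action outside it, for all $i\in H$. To see this, let $B_i$ be the actions to which $x_i$ gives more probability than $x_i^*$ does.

**Theorem 4.3.** *Let $x^*$ be an enforceable equilibrium of $H$ against $\beta$. If a regret-minimizing guarantee $\mathcal G$ is achievable with public communication, then $g(x^*,\beta)\le0$ for every $g\in\mathcal G(H)$.*

*Proof.* We first show that $r(x,\beta)\ge-D(x)^2$. The term of player $i$ would be nonnegative if the other members of $H$ played according to $x^*$. Moving them to $x$ changes the expected cost of each action of $i$ by at most $D(x)$. It therefore changes her term by at most $\|x_i-x_i^*\|_1D(x)$. Summing over $i$ gives the inequality.

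For $\Lambda>0$, the function $(g+\Lambda r)/(1+\Lambda|H|)$ is a convex combination of $\mathcal G(H)$. By Theorem 4.1, it has a safe product distribution $x^\Lambda$. The enforcing move gives $\Lambda\kappa D(x^\Lambda)\le1$. Averaging instead over $b\sim\beta$ gives
$$g(x^\Lambda,\beta)\le\Lambda D(x^\Lambda)^2\le\frac1{\Lambda\kappa^2}.$$
As $\Lambda\to\infty$ we have $x^\Lambda\to x^*$, and the claim follows. ∎

## 5 Potential games and parallel links

### 5.1 Joint regret

A function $\Phi$ is a *potential* if $\alpha_i(a)-\alpha_i(a\oplus a_i')=\Phi(a)-\Phi(a\oplus a_i')$ for all $i$, $a$ and $a_i'$. We rescale the game so that $\Phi$ also takes values in $[0,1]$.

**Theorem 5.1.** *In every potential game with at most $m$ actions per player, there is a protocol with private channels such that, for every $H$ and every adversary,*
$$E\Big[\max_{S\subseteq H,\ o\in\mathcal A_S}\frac1T\sum_t\big(\Phi(a^t)-\Phi(a^t\oplus o)\big)\Big]=O\Big(k^{5/3}\Big(\frac{\ln(kT)}T\Big)^{1/3}+\sqrt{\frac{k\ln(m+1)}T}\Big).$$
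*In particular, every honest player minimizes regret.*

*Proof.* Give $S$ the goals $\Phi(a)-\Phi(a\oplus o)$ for $o\in\mathcal A_S$. Then $N\le(m+1)^k+k$. Given $K$ and $\beta$, let $z\in\mathcal A_K$ minimize $\Phi(z,\beta)$. For every $S\subseteq K$ and $o\in\mathcal A_S$ we have $\Phi(z,\beta)\le\Phi(z\oplus o,\beta)$. This is condition (c) of Theorem 3.1. ∎

### 5.2 Valid games, congestion games, and cost sharing

In a *basic valid game* [21], welfare is a nondecreasing submodular function, and each player's utility is her marginal contribution to it.

In a *congestion game*, actions are sets of facilities, and each of the $l$ users of facility $e$ pays $q_e(l)$. The game has *degree $d\ge1$* if each $q_e$ is a polynomial of degree at most $d$ with nonnegative coefficients. The pure price of anarchy $P_d$ of this class is $5/2$ for $d=1$ and grows as $d^{\Theta(d)}$ [1]. A *fair cost-sharing game* has $q_e(l)=C_e/l$.

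Let $h=|H|$, and let $\mathbf{OPT}_H$ be the optimum for the honest players playing alone.

**Corollary 5.2.** *Under the protocol of Theorem 5.1, the following hold for every $H$ and every adversary, in expectation and up to an additive error that tends to zero.*

1. *In a basic valid game, average welfare is at least $\mathbf{OPT}_H$.*
2. *In a congestion game of degree $d$, the honest players' average total cost is at most $d+1$ times that of their best fixed joint action against the realized Byzantine play.*
3. *In a fair cost-sharing game, their average total cost is at most $(1+\frac12+\dots+\frac1h)\,\mathbf{OPT}_H$.*

*Proof.* In a basic valid game, negative welfare is a potential for the negated utilities. Apply Theorem 5.1 with $o$ optimal for $H$ alone. The Byzantine players can only add to the welfare of $o$.

For the other two parts, let $s_e$ and $u_e$ be the numbers of honest and Byzantine users of $e$, and put
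$$\Psi(a)=\sum_e\sum_{j=1}^{s_e}q_e(u_e+j).$$
This differs from Rosenthal's potential $\sum_e\sum_{j\le s_e+u_e}q_e(j)$ by a function of the Byzantine moves alone. So $H$ has vanishing joint regret with respect to $\Psi$. Its total cost is $\gamma_H=\sum_es_eq_e(u_e+s_e)$.

For degree $d$ and $1\le j\le s$, we have $(j/s)^dq_e(u+s)\le q_e(u+j)\le q_e(u+s)$. Summing over $j$ gives $\Psi\le\gamma_H\le(d+1)\Psi$, which proves part 2.

For cost sharing, $q_e$ is decreasing, so $\gamma_H\le\Psi$. If $o$ is optimal for $H$ alone, then $\Psi(a\oplus o)\le(1+\dots+\frac1h)\mathbf{OPT}_H$ for every $a$. This proves part 3. ∎

These are the potential-function bounds on the price of *stability* [3, 11], which concern the best equilibrium of a game with no Byzantine players.

By comparison, arbitrary regret minimizers obtain the ratios $2$, $P_d$ and $h$. The first is proved in [8]. The second follows from smoothness [19], because $l\mapsto q_e(u+l)$ is again a polynomial with nonnegative coefficients. The third holds because a player's part of the optimum never costs her more than $\mathbf{OPT}_H$. Public communication cannot improve any of them, as we show in the appendix.

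**Theorem 5.3.** *With public communication only, no regret-minimizing protocols guarantee a ratio below $2$ in all basic valid games, below $P_d$ in all congestion games of degree $d$, or below $h$ in all fair cost-sharing games.*

### 5.3 Parallel links with makespan social cost

Each player places a job of weight $w_i$ on one of $n$ identical links and pays the load of that link. Let $\mathbf{OPT}$ be the optimal makespan for all $k$ jobs. Byzantine jobs can always crowd one link, so we let $\gamma_S$ be the largest total weight that the members of $S$ place on a link. When everyone is honest, $\gamma_H$ is the makespan.

**Theorem 5.4.** *There is a regret-minimizing protocol without messages under which, for every $H$, the expected average of $\gamma_H$ is at most $O(\log n/\log\log n)\,\mathbf{OPT}+o(1)$. With private channels the bound is $2\,\mathbf{OPT}+o(1)$.*

*Proof.* Consider an equilibrium of $S$ against any $\beta$. For each $i\in S$, some link carries expected weight at most $\sum_jw_j/n\le\mathbf{OPT}$ from the other players. So her expected cost is at most $2\,\mathbf{OPT}$ on every link that she uses. The expected weight of $S$ on each link is therefore at most $2\,\mathbf{OPT}$.

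The jobs of $S$ are placed independently and weigh at most $\mathbf{OPT}$. By a Chernoff bound, their weight on a given link exceeds $c\,\mathbf{OPT}$ with probability at most $(2e/c)^c$ for $c>2$. A union bound over links gives $W_S=O(\log n/\log\log n)\,\mathbf{OPT}$.

For a pure equilibrium, $\gamma_S\le2\,\mathbf{OPT}$. One always exists: take a placement that minimizes the sum of the squared expected loads. Both claims now follow from Theorem 4.2, after rescaling. ∎

## 6 Algorithmic efficiency

Our protocols reach error $\delta$ in a number of days polynomial in $k$, $\ln N$ and $1/\delta$. In Theorem 5.1 this is polynomial in the number of players, although exponentially many coalitions are protected.

The protocol of Section 3 sends fewer than $2k$ private messages a day, each holding at most one joint action. Its public messages total $O(k^3\log T)$ bits over the whole run.

Given the ability to evaluate $f_K^t$ and to sample from $\mu_K^t$, the relay and the trials are efficient. Those two operations are the ones an informed planner would perform, and they may take time exponential in $k$. For Theorem 5.1, polynomial time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because with everyone honest the protocol would solve maximum coverage.

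## 7 Conclusions

We have characterized the guarantees that can be given to an unknown set of honest players in a repeated game. With private channels they are exactly those of an informed planner, and the worst-case rate of convergence changes from $T^{-1/2}$ to $\tilde\Theta(T^{-1/3})$. In basic valid games, congestion games and cost-sharing games, the price of total anarchy is the best that regret minimizers can guarantee in public, while private messages give them the standard bounds on the price of stability.

Our protocols rely on observed moves and commonly known goals. They protect each player's regret, but we do not claim that they are equilibria of the repeated game. It remains open which guarantees are achievable when each player observes only her own cost.

## References

[1] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann. Exact price of anarchy for polynomial congestion games. *SIAM Journal on Computing*, 2011.

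[2] N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan. Identifying the deviator. *Annals of Applied Probability*, 2024.

[3] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. In *FOCS*, 2004.

[4] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. In *COLT*, 2005.

[5] B. Barak, S. Goldberg, and D. Xiao. Protocols and lower bounds for failure localization in the Internet. In *EUROCRYPT*, 2008.

[6] Z. Beerliová-Trubíniová and M. Hirt. Efficient multi-party computation with dispute control. In *TCC*, 2006.

[7] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[8] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. In *STOC*, 2008.

[9] D. Boneh, A. Sahai, and B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. In *EUROCRYPT*, 2006.

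[10] L. Carminati, B. H. Zhang, G. Farina, N. Gatti, and T. Sandholm. Hidden-role games: Equilibrium concepts and computation. In *EC*, 2024.

[11] G. Christodoulou and M. Gairing. Price of stability in polynomial congestion games. *ACM Transactions on Economics and Computation*, 2016.

[12] N. Collina, E. J. Fullerton, J. Liu, and S. M. Weinberg. Non-manipulability and approachability beyond two-player games. arXiv:2611.33562, 2026.

[13] A. Czumaj and B. Vöcking. Tight bounds for worst-case equilibria. *ACM Transactions on Algorithms*, 2007.

[14] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

[15] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. In *COLT*, 2004.

[16] R. Kleinberg, G. Piliouras, and É. Tardos. Load balancing without regret in the bulletin board model. In *PODC*, 2009.

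[17] J. R. Marden, H. P. Young, and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 2014.

[18] D. Monderer and M. Tennenholtz. K-implementation. *Journal of Artificial Intelligence Research*, 2004.

[19] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

[20] V. Shah and J. R. Marden. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548, 2026.

[21] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, 2002.

[22] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. In *EC*, 2024.

## A Proofs

*Proof of Theorem 3.4.* Each of four players plays a bit. Each pair $\{i,j\}$ with $1\le i<j\le3$ has the two goals
$$\mathbf 1[a_i\ne a_j]\qquad\text{and}\qquad\mathbf 1[a_4=a_i]-\tfrac12 .$$
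Condition (c) of Theorem 3.1 holds: the members of $K\cap\{1,2,3\}$ play a common uniform bit, and player 4, if she is in $K$, plays $0$.

Fix a protocol and a large $T$. Let $n=\lfloor T^{2/3}/25\rfloor$ and $\delta=1/(24\sqrt n)$. For $u\in\{1,2,3\}$, define *world $u$* as follows. Players $u$ and $4$ are Byzantine. Both run their programs, except that the move of player 4 is replaced each day. It equals that day's move of player $u$ with probability $\frac12+\delta$, and the opposite bit otherwise. In all three worlds, the execution is the same function of the programs' random tapes, including any mediator's, and of the moves of player 4.

Call a day *split* if $a_1,a_2,a_3$ are not all equal. Stop the execution after the $n$th split day, or after day $T$ if there is none. Given the tapes and the past, the law of $a_4$ is the same in all worlds on a day that is not split. On a split day, the relative entropy between its laws in two worlds is at most
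$$2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2 .$$
By the chain rule and Pinsker's inequality, the stopped executions in any two worlds are within total variation distance $\sqrt{8n\delta^2}<1/8$.

Let $E_0$ be the event that fewer than $n$ days are split. For $u\in\{1,2,3\}$, let $E_u$ be the event that at least $n$ days are split and the pair $\{1,2,3\}\setminus\{u\}$ disagrees on at least $2n/3$ of the first $n$ of them. All four events are determined by the stopped execution. Two of the three pairs disagree on each split day, so the events cover all outcomes. One of them has probability at least $1/4$ in world 3.

If that event is $E_u$ with $u\ge1$, then it has probability at least $1/8$ in world $u$. There the disagreeing pair is honest. The violation is never negative, so its expectation is at least $n/(12T)$.

If that event is $E_0$, consider world 3, where players 1 and 2 are honest. The number of days with $a_4=a_3$ is binomial with mean $(\frac12+\delta)T$. It is at least $T/2+\delta T/2$, except with probability $e^{-\delta^2T/2}\le1/8$. Also $\delta T/2\ge5T^{2/3}/48\ge2n$. So with probability at least $1/8$, we have $a_4=a_1$ on at least $T/2+n$ days. The expected violation is then at least $n/(8T)$.

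In both cases the error is $\Omega(T^{-1/3})$. ∎

*Proof of Theorem 4.1.* For necessity, suppose a convex combination $f$ of $\mathcal G(K)$ has no safe product distribution. By compactness, there is $c>0$ with $\max_bf(x,b)\ge c$ for every product distribution $x$. Let $H=K$, and consider an adversary who sends no messages and whose moves are a function of the public transcript.

A transcript places a separate condition on each honest player's random tape. Given the transcript just before the moves of day $t$, the tapes are therefore independent, and the honest moves have a product distribution $x^t$. The adversary computes $x^t$ and plays $b$ with $f(x^t,b)\ge c$. The expected average of $f$, and hence of some goal, is at least $c$ for every $T$. This argument applies even if the players know $H$ and each goal need only be met in expectation.

For sufficiency, maintain a public main team, initially containing everyone. A player expelled from it forms a team of her own. Each day, each team $K$ selects by a public rule a safe product distribution $x$ for $f=f_K^t$, and its members draw their moves independently from it. Let $b$ be the moves of the players outside the main team. Each member $j$ of the main team receives the score
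$$Z_j=f(a_{\le j},x_{>j},b)-f(a_{<j},x_{\ge j},b),$$
where the subscripts range over that team. She is expelled when her total score exceeds $\theta=\sqrt{2T\ln(kT)}$.

If $j$ is honest, her move is drawn from $x_j$ independently of all the other moves that day. Given those moves and the past, $Z_j$ has mean zero and lies in an interval of length $2$. By the maximal Azuma–Hoeffding inequality, she is expelled with probability at most $e^{-\theta^2/(2T)}=1/(kT)$. So all of $H$ stays in the main team with probability at least $1-1/T$.

Fix $i\in H$, and let $K^t$ be her team on day $t$. The scores of one day sum to $f(a)-f(x,b)\ge f(a)$, and no total score ever exceeds $\theta+2$. The total loss while $i$ is in the main team is therefore at most $k(\theta+2)$. Afterwards her expected loss is at most zero each day. Applying Lemma 2.4 as in the proof of Theorem 3.1 bounds the error by
$$\frac{k(\theta+2)+\sqrt{2T\ln N}+2}{T}.\qquad∎$$

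*Proof of Theorem 5.3.* For each class we give a game with a bad pure equilibrium $x^*$ of $H$ against idle Byzantine players, and a Byzantine move that makes its actions strictly dominant. A guaranteed ratio $\rho$ yields, after rescaling, a goal of $H$. In the three classes this goal is $\mathbf{OPT}_H-\rho\cdot\text{welfare}(a)$, or $\gamma_H(a)-\rho\gamma_H(a\oplus o)$ with $o$ optimal for $H$ alone, or $\gamma_H(a)-\rho\,\mathbf{OPT}_H$. By Theorem 4.3, $\rho$ is then at least the ratio of $x^*$.

*Basic valid games.* Items $X$ and $Y$ have value $1$, and items $P$ and $Q$ have a small value $\zeta>0$. Welfare is the total value of the covered items. Player 1 covers $\{X\}$ or $\{Y,P\}$, and player 2 covers $\{Y\}$ or $\{Q\}$. One Byzantine player covers nothing or $\{X,Y\}$.

When she is idle, $x^*=(\{Y,P\},\{Q\})$ is an equilibrium with welfare $1+2\zeta$, while $\mathbf{OPT}_H=2$. When she covers $\{X,Y\}$, each action of $x^*$ earns $\zeta$ and each alternative earns $0$. Let $\zeta\to0$.

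*Congestion games.* Given $\rho<P_d$, take a game with a pure equilibrium $x^*$ whose cost exceeds $\rho$ times the optimum. For each player $i$, create a new facility with cost function $l\mapsto\zeta l$, and add it to each of her actions other than $x_i^*$. For small $\zeta>0$, the profile $x^*$ is still an equilibrium with ratio above $\rho$.

Add $M$ Byzantine players, each of whom uses either nothing or all the new facilities. If $M$ is large and they all use the new facilities, every action of $x^*$ is strictly dominant.

*Cost sharing.* Each of $h$ honest players chooses one of two facilities, with costs $1$ and $h$. The profile in which all choose the second is an equilibrium of cost $h$, and $\mathbf{OPT}_H=1$. Add $h^2$ Byzantine players, who are idle or join the second facility. When they all join, it costs an honest user at most $h/(h^2+1)<1/h$. The first facility always costs her at least $1/h$. ∎
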